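\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb}
\usepackage{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{exam}{Example}[section]
\newtheorem{assum}{Assumption}[section]
\newtheorem{rem}{Remark}[section]
\newenvironment{proof}{\noindent {\bf Proof. }}{\hfill $\Box$\par\medskip}

\newcommand{\bx}{\mathbf{x}}\newcommand{\by}{\mathbf{y}}\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}\newcommand{\bw}{\mathbf{w}}\newcommand{\bp}{\mathbf{p}}
\newcommand{\ba}{\mathbf{a}}\newcommand{\bc}{\mathbf{c}}\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}\newcommand{\bzero}{\mathbf{0}}
\newcommand{\bA}{\mathbf{A}}\newcommand{\bB}{\mathbf{B}}\newcommand{\bD}{\mathbf{D}}
\newcommand{\bG}{\mathbf{G}}\newcommand{\bI}{\mathbf{I}}\newcommand{\bK}{\mathbf{K}}
\newcommand{\bO}{\mathbf{O}}\newcommand{\bP}{\mathbf{P}}\newcommand{\bQ}{\mathbf{Q}}
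\newcommand{\bU}{\mathbf{U}}\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}\newcommand{\bY}{\mathbf{Y}}
\newcommand{\blam}{\boldsymbol{\lambda}}\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bSig}{\boldsymbol{\Sigma}}
\newcommand{\cA}{\mathcal{A}}\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\title{A necessary and sufficient exactness condition for the Shor relaxation,
and the complexity of checking it}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Locatelli's primal-dual conditions for exactness of the Shor relaxation of diagonal QCQPs are sufficient conditions. They are known to be efficiently checkable when there are at most three constraints, or when all constraint Hessians are multiples of the identity. We give a necessary and sufficient condition, which also covers non-diagonal QCQPs, and we check it with $L^{O(r+d)}$ bit operations for any number of variables and constraints. Here $L$ is the input length, $r$ is the dimension of the span of the constraint Hessians, and $d$ is at most the dimension of the optimal set of the relaxation in the original variables. For diagonal QCQPs this gives the bound $L^{O(\kappa)}$, where $\kappa$ is the largest corank of a positive semidefinite matrix obtained by adding an admissible constraint Hessian to the objective Hessian. Under the Exponential Time Hypothesis the order of this exponent is optimal for every diagonal Hessian pattern, so that a family of patterns admits a polynomial-time exactness test if and only if $\kappa$ is bounded on it.
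\end{abstract}

\section{Introduction}
The Shor relaxation of a Quadratically Constrained Quadratic Program (QCQP) is exact when there is one strictly feasible constraint, by the S-lemma (see \cite{Polik07}), but a gap may appear as soon as a second constraint is added. For two constraints, necessary and sufficient exactness conditions are given in \cite{Ai09,Cheng19}, and for three real homogeneous constraints in \cite{Ai23}. For many constraints the checkable conditions are mostly sufficient ones. They rely on signs and sparsity \cite{Azuma20,Sojoudi14}, on the geometry of the Lagrange multipliers \cite{BurerYe,Wang19,Wang20}, or on a decomposition into exact subproblems \cite{Kojima26a,Kojima26b}. In \cite{Wang20} there are also necessary and sufficient conditions for a stronger property, convex hull exactness. Exactness itself is equivalent, under standard assumptions, to the existence of a saddle point of the Lagrangian (see \cite{Kim23}). This does not give an efficient test, since recognizing exactness is NP-hard \cite{Laurent95}, even for unweighted Max-Cut \cite{Bhardwaj26}. On the algorithmic side, polynomial-time methods are known for a fixed number of constraints \cite{Barvinok93,Bienstock16,GP05}, and for a fixed number of ball and reverse ball constraints together with a polyhedron with few relevant faces \cite{Bienstock14}.

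\medskip\noindent
The question addressed here is which structures of the Hessian matrices allow exactness to be \emph{decided} in polynomial time, when the number of constraints and the linear terms are arbitrary. Let $N=\{1,\ldots,n\}$ and $M=\{1,\ldots,m\}$. We consider the problem
\begin{equation}
\label{eq:qp}
\begin{array}{lll}
c^\star=\min & q_0(\bx):=\bx^\top\bD\bx+2\bc^\top\bx & \\[4pt]
& q_i(\bx):=\bx^\top\bA_i\bx+2\ba_i^\top\bx-b_i\leq 0 & i\in M,
\end{array}
\end{equation}
with symmetric matrices $\bD$ and $\bA_i$, and we call it diagonal if all these matrices are diagonal. Its Shor relaxation is
\begin{equation}
\label{eq:shor}
\begin{array}{lll}
v^\star=\min & \ell_0(\bx,\bX):=\bD\bullet\bX+2\bc^\top\bx & \\[4pt]
& \ell_i(\bx,\bX):=\bA_i\bullet\bX+2\ba_i^\top\bx-b_i\leq 0 & i\in M\\[4pt]
& \bX\succeq\bx\bx^\top,
\end{array}
\end{equation}
which is \emph{exact} if $v^\star=c^\star$. We always work under the hypotheses of \cite{BurerYe,Locatelli}, which imply that both minima are attained.
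\begin{assum}
\label{ass:1}
The data satisfy the following requirements:
\begin{itemize}
\item problem (\ref{eq:qp}) has a feasible point;
\item some nonnegative combination of the matrices $\bA_i$ is positive definite;
\item the feasible set of (\ref{eq:shor}) has an interior point.
\end{itemize}
\end{assum}
Put $\bQ(\bmu)=\bD+\sum_{i\in M}\mu_i\bA_i$ and $\bc(\bmu)=\bc+\sum_{i\in M}\mu_i\ba_i$. For diagonal problems, Burer and Ye \cite{BurerYe} proved exactness when none of the linear systems
\begin{equation}
\label{eq:by}
\bmu\geq\bzero,\qquad \bQ(\bmu)\succeq\bO,\qquad Q_{kk}(\bmu)=0,\qquad c_k(\bmu)=0\qquad\qquad(k\in N)
\end{equation}
has a solution. The work closest to ours is that of Locatelli \cite{Locatelli}. There, $N$ is partitioned into classes $N_h$, $h\in H$, such that the diagonal of every $\bA_i$ is constant on each class. The smallest diagonal entry of $\bD$ in each class is assumed to be unique, ties being treated by perturbation. Primal variables and further KKT conditions are then appended to (\ref{eq:by}), and emptiness of the resulting sets is shown to imply exactness. This sufficient condition is checked efficiently in \cite{Locatelli} for $|M|\leq 3$ and for $|H|=1$, while its strongest version for $|H|=1$ enumerates the subsets of $M$. Non-diagonal problems are left there for future research.

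Our results are stated in the Turing model. The data are rational, and $L\geq\max\{2,n,m\}$ is their encoding length. All constants hidden in $O(\cdot)$ in an exponent are absolute, and $\|\cdot\|$ is the Euclidean norm. Let $\bP$ be the orthogonal projector onto $\spn\{\ba_i: i\in M\}$, and let
\[
S=\{\bx:\ (\bx,\bX)\mbox{ is optimal for (\ref{eq:shor}) for some }\bX\},\qquad
r=\dim\spn\{\bA_i: i\in M\},\qquad d=\dim(\bP S).
\]
Note that $1\leq r\leq |M|$, and that $r\leq|H|$ in the setting of \cite{Locatelli}. For a linear space $\cA$ of symmetric matrices which contains a positive definite matrix, let
\begin{equation}
\label{eq:kappa}
\kappa(\bD,\cA)=\max\{\dim\ker\bQ:\ \bQ\in\bD+\cA,\ \bQ\succeq\bO\}.
\end{equation}

\medskip\noindent
In Section \ref{sec:equiv} we rewrite (\ref{eq:shor}) as a QCQP with the same $r$, and we deduce that $L^{O(r)}$ digits of precision separate exact from inexact instances. In Section \ref{sec:main} we derive a necessary and sufficient condition and prove the main result, Theorem \ref{thm:main}: exactness can be decided in time $L^{O(r+d)}$. Thus the sufficient tests for $|M|\leq 3$ and $|H|=1$ are replaced by a complete polynomial-time test for every fixed $|M|$ and, under the same uniqueness hypothesis, for every fixed $|H|$. The theorem also covers non-diagonal problems, and it gives the bound $L^{O(\kappa)}$ for diagonal ones. In Section \ref{sec:lower} we prove that, under the Exponential Time Hypothesis, the latter exponent has the optimal order for each diagonal pair $(\bD,\cA)$. This answers the above question for diagonal QCQPs.

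\section{A quadratic problem equivalent to the Shor relaxation}
\label{sec:equiv}
Besides standard bounds on the roots of integer polynomials and Sard's theorem, we use three known results.
\begin{description}
\item[(R1)] (Quantifier elimination, \cite[Theorem 14.16]{BPR}.) Let $Z\subseteq\R^2$ be the projection of a subset of $\R^{2+k}$ defined by sign conditions on integer polynomials of degree at most $\delta\geq2$, with coefficients of bit size at most $\tau$. Then $Z$ is defined by a Boolean combination of sign conditions on integer polynomials of degree $\delta^{O(k)}$ and bit size $\tau\delta^{O(k)}$.
\item[(R2)] (Sampling, \cite[Theorem 1.2]{GP05}.) Given $k$ rational quadratic equations in $n$ variables, of encoding length $\sigma$, one can compute in time $\sigma^{O(1)}(n+1)^{O(k)}$ a finite set of real solutions which meets every connected component of the real solution set. The points are given by real univariate representations. Hence they can be approximated, and the sign of a rational quadratic function at them can be found, in polynomial time (see \cite[Chapter 10]{BPR}).
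\item[(R3)] (Ellipsoid method, \cite{GLS}.) Consider the minimization of a rational linear function of $(\bx,\bX)$ subject to $\bX\succeq\bx\bx^\top$ and to rational linear inequalities. Suppose that the feasible set is nonempty and that a bound on $\tr\bX$ over it is given. For rational $\delta>0$ one can compute, in time polynomial in the encoding length of all these data, a rational pair with $\bX\succeq\bx\bx^\top$ which violates each inequality by at most $\delta$ and whose value is at most the minimum plus $\delta$.
\end{description}
To obtain (R3) in this form, relax the inequalities by $\delta/2$ and the trace bound by $1$, apply weak optimization \cite[Corollary 4.2.7]{GLS}, and add a small multiple of $\bI$ to the matrix returned.

After scaling each $q_i$, which changes $L$ only polynomially, we may assume that the data are integers of absolute value at most $2^L$. As in \cite{BurerMonteiro}, we remove the semidefinite constraint by a factorization, $\bX=\bx\bx^\top+\bY\bY^\top$, where $\bY$ has columns $\by_j\in\R^n$, $j\in N$. Then (\ref{eq:shor}) becomes
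\begin{equation}
\label{eq:lift}
\begin{array}{lll}
v^\star=\min & \hat q_0(\bx,\bY):=q_0(\bx)+\sum_{j\in N}\by_j^\top\bD\by_j & \\[4pt]
& \hat q_i(\bx,\bY):=q_i(\bx)+\sum_{j\in N}\by_j^\top\bA_i\by_j\leq 0 & i\in M.
\end{array}
\end{equation}
The constraint Hessians of (\ref{eq:lift}) again span a space of dimension $r$, so the next proposition applies to both $c^\star$ and $v^\star$. Its bounds do not depend on the number of constraints, and no constraint qualification is required. The restriction to the active linear constraints is familiar from \cite{Vavasis90}, and the elimination of the variables in favour of a few multipliers comes from \cite{Barvinok93,GP05}.

\begin{prop}
\label{prop:alg}
Let $f_0,\ldots,f_p$ be polynomials of degree at most two in $\nu$ variables, with rational coefficients of bit size at most $\tau$. Suppose that the Hessians of $f_1,\ldots,f_p$ span a space of dimension $s\geq1$, and that $F=\{\bz: f_i(\bz)\leq0,\ i=1,\ldots,p\}$ is nonempty and bounded. Then $v=\min_Ff_0$ is a root of a nonzero integer polynomial of degree $(\nu+1)^{O(s)}$ and bit size $\tau(\nu+1)^{O(s)}$.
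\end{prop}
\begin{proof}
\emph{Penalization.} Note that $s\leq\nu^2$. Let the Hessians of $f_1,\ldots,f_s$ form a basis. Introduce variables $w_1,\ldots,w_s$ and put $g_l(\bz,\bw)=f_l(\bz)-w_l$. Each $f_i$, $i\geq 1$, is a linear combination of $f_1,\ldots,f_s$ plus an affine function. Hence $F$ is the projection of the compact set $F'=\{(\bz,\bw)\in\Pi:\bg=\bzero\}$, where $\Pi$ is a polyhedron whose coefficients have bit size $\tau(\nu+1)^{O(1)}$. Fix a box which contains $F'$ in its interior. For $\eps>0$ let $v_\eps$ be the minimum of $f_0+\|\bg\|^2/\eps$ over the intersection of $\Pi$ with the box. Since $v_\eps\leq v$, all limit points of minimizers as $\eps\to0$ lie in $F'$, and therefore $v_\eps\to v$.

We restrict $\eps$ to a sequence tending to zero along which the minimizers are interior to the box and have the same active inequalities of $\Pi$. These inequalities, taken as equations, define an affine space. It has a parametrization by $\bu\in\R^k$, $k\leq\nu+s$, of bit size $\tau(\nu+1)^{O(1)}$. With $\tilde\bu=(1,\bu)$, indexed by $0,\ldots,k$, we can write on this space
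\[
f_0+\blam^\top\bg=\tilde\bu^\top\bK(\blam)\tilde\bu,\qquad \bK(\blam)=\bK_0+\sum_{l=1}^s\lambda_l\bK_l,
\]
where the $\bK_l$ are symmetric rational matrices with entries of bit size $\tau(\nu+1)^{O(1)}$.

\emph{Reduction to $2s$ variables.} Fix $\eps$, let $\tilde\bu$ now denote the minimizer, and let $\bar\blam=2\bg/\eps$, evaluated there. The penalized function is stationary with respect to $\bu$, which gives
\begin{equation}
\label{eq:stat}
\bK(\bar\blam)\tilde\bu=\theta\be_0,\qquad\theta=f_0+\bar\blam^\top\bg=v_\eps+\frac{\eps}{4}\|\bar\blam\|^2.
\end{equation}
Consider the submatrix of $\bK(\bar\blam)$ with rows and columns $1,\ldots,k$. Being symmetric, it has a nonsingular principal submatrix $\bK_{II}(\bar\blam)$, possibly empty, whose order equals its rank. Let $J=\{0,\ldots,k\}\setminus I$ and $\Delta(\blam)=\det\bK_{II}(\blam)$. Where $\Delta\neq0$, define the Schur complement
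\[
\bSig(\blam)=\bK_{JJ}-\bK_{JI}\bK_{II}^{-1}\bK_{IJ}=\bW^\top\bK\bW,
\]
where $\bW(\blam)$ has the block $-\bK_{II}^{-1}\bK_{IJ}$ in the rows $I$ and the identity in the rows $J$. By (\ref{eq:stat}), $\tilde\bu=\bW(\bar\blam)\tilde\bu_J$ and $\bSig(\bar\blam)\tilde\bu_J=\theta\be_0$. By the choice of $I$, $\Sigma_{ab}(\bar\blam)=0$ for $a,b\geq1$. Together these facts yield
\begin{equation}
\label{eq:schur}
\Sigma_{00}(\bar\blam)=\theta,\qquad\Sigma_{ab}(\bar\blam)=0\quad\mbox{for all }(a,b)\neq(0,0).
\end{equation}
The rows $I$ of $\bK\bW$ vanish identically and the rows $J$ of $\bW$ are constant, so $\partial\bSig/\partial\lambda_l=\bW^\top\bK_l\bW$. Since $\tilde\bu^\top\bK_l\tilde\bu=g_l$, we obtain
\[
\sum_{a,b\in J}\tilde u_a\tilde u_b\nabla\Sigma_{ab}(\bar\blam)=\bg=\frac{\eps}{2}\bar\blam.
\]
Thus $\nabla\Sigma_{00}(\bar\blam)-\frac\eps2\bar\blam$ is a linear combination of the gradients of the other entries of $\bSig$. These gradients lie in $\R^s$, so $s'\leq s$ entries suffice; call them $\sigma_1,\ldots,\sigma_{s'}$. By (\ref{eq:schur}) they vanish at $\bar\blam$. It follows that the function
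\[
\Phi_\eps(\blam,\by)=\Sigma_{00}(\blam)-\frac\eps4\|\blam\|^2+\sum_{h=1}^{s'}y_h\sigma_h(\blam)
\]
has a critical point $(\bar\blam,\bar\by)$, and by (\ref{eq:stat}) its value there is $v_\eps$. After passing to a subsequence, the set $I$ and the chosen entries do not depend on $\eps$.

\emph{Elimination.} Let $Z$ be the set of all $(\eps,\omega)\in\R^2$ such that $\omega$ is a critical value of $\Phi_\eps$ on the open set $\{\Delta\neq0\}$. Each entry of $\bSig$ is a minor of $\bK(\blam)$ divided by $\Delta$. So, after clearing denominators, $Z$ is defined with at most $2s$ existential variables by integer polynomials of degree $O(\nu^2)$ and bit size $\tau(\nu+1)^{O(1)}$. By Sard's theorem each section of $Z$ with $\eps$ fixed has measure zero, so $Z$ has no interior point. Consequently, at each point of $Z$ some nonzero polynomial of the description given by (R1) vanishes. One such polynomial $\Psi$ satisfies $\Psi(\eps,v_\eps)=0$ along a subsequence. Divide $\Psi$ by the highest power of $\eps$ which divides it. Then $\Psi(0,\cdot)$ is not the zero polynomial, it vanishes at $v$ by continuity, and it obeys the stated bounds.
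\end{proof}

Two distinct roots of nonzero integer polynomials of degree at most $\delta$ and bit size at most $\sigma$ differ by at least $2^{-\sigma(\delta+1)^{O(1)}}$, by root separation for the product of the polynomials (see \cite[Chapter 10]{BPR}). Hence, if $v$ is as in Proposition \ref{prop:alg} and $v'$ is another such value or zero, then
\begin{equation}
\label{eq:sep}
v\neq v'\quad\Longrightarrow\quad|v-v'|\geq2^{-\tau(\nu+1)^{O(s)}}.
\end{equation}
A first consequence is a bound on the feasible set. Let
\[
\alpha=\min\{\omega:\ \bA_i\bullet\bY\bY^\top\leq\omega\ \ (i\in M),\ \ \tr\bY\bY^\top=1,\ \ \omega\leq n2^L\}.
\]
Assumption \ref{ass:1} gives $\alpha>0$, so $\alpha\geq2^{-L^{O(r)}}$ by (\ref{eq:sep}) with $s\leq r+1$. If $\bX\succeq\bx\bx^\top$ and $\ell_i(\bx,\bX)\leq1$ for all $i\in M$, then $\alpha\tr\bX\leq\max_i\bA_i\bullet\bX\leq1+2^L+2^{L+1}\sqrt{n\tr\bX}$. Therefore, with $R=2^{L^{C_1r}}$ for a suitable absolute integer $C_1$,
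\begin{equation}
\label{eq:radius}
\bX\succeq\bx\bx^\top,\quad\ell_i(\bx,\bX)\leq1\ \ (i\in M)\quad\Longrightarrow\quad\|\bx\|^2\leq\tr\bX\leq R^2.
\end{equation}
Note that $\tr\bX=\|(\bx,\bY)\|^2$ in the variables of (\ref{eq:lift}). All the functions $q_i$ and $\hat q_i$, $i=0,\ldots,m$, have the Lipschitz constant $\Lambda=6n2^LR$ on the ball of radius $R+1$ centered at the origin.

A second consequence is that a sufficiently accurate approximate solution lies close to an exact one.
\begin{prop}
\label{prop:round}
There is an absolute integer $C\geq1$ such that the following holds for all integers $t\geq1$, with $\eps_t=2^{-tL^{Cr}}$. Let $(f_0,\ldots,f_m)$ be either $(q_0,\ldots,q_m)$ or $(\hat q_0,\ldots,\hat q_m)$. If
\[
f_0(\bar\bz)\leq v^\star+\eps_t,\qquad f_i(\bar\bz)\leq\eps_t\quad(i\in M),
\]
then there is $\bz^\star$ with $\|\bz^\star-\bar\bz\|\leq2^{-t}$, $f_0(\bz^\star)\leq v^\star$ and $f_i(\bz^\star)\leq0$ for all $i\in M$.
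\end{prop}
\begin{proof}
By (\ref{eq:radius}), $\|\bar\bz\|\leq R$. Let $V$ be a closed cube of the grid of mesh $2^{-t}/(n+1)$ which contains $\bar\bz$. Its diameter is at most $2^{-t}$, and it is defined by linear inequalities of bit size $tL^{O(r)}$. Let $v_V$ be the minimum of $f_0$ subject to $\bz\in V$ and $f_i(\bz)\leq0$, $i\in M$, with $v_V=+\infty$ if there is no such point. We have to show that $v_V\leq v^\star$.

Suppose not. Applying (\ref{eq:sep}) to this problem and to (\ref{eq:lift}) gives $v_V-v^\star\geq2^{-tL^{O(r)}}$. As $|v^\star|\leq\Lambda R$, there is a rational $\beta$ of bit size $tL^{O(r)}$ with $v^\star\leq\beta<v_V$. Let
\[
\omega^\star=\min\{\omega:\ \bz\in V,\ \ 0\leq\omega\leq1,\ \ f_0(\bz)-\beta\leq\omega,\ \ f_i(\bz)\leq\omega\ \ (i\in M)\}.
\]
The point $(\bar\bz,\eps_t)$ is feasible, so $\omega^\star\leq\eps_t$, while $\beta<v_V$ implies $\omega^\star>0$. The constraint Hessians of this problem span a space of dimension at most $r+1$. Thus (\ref{eq:sep}) gives $\omega^\star\geq2^{-tL^{O(r)}}$, with a constant which does not depend on $C$. For $C$ large enough this is a contradiction.
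\end{proof}

In particular, we can approximately optimize linear functions over $S$ without knowing an exact solution of the relaxation.
\begin{prop}
\label{prop:oracle}
Let $t\geq1$ be an integer, and let $\bu\in\mathbb{Q}^n$, $\|\bu\|\leq1$, have encoding length $\sigma$. In time $(t+\sigma)^{O(1)}L^{O(r)}$ one can compute:
\begin{itemize}
\item[(i)] a rational $\bar v$ with $v^\star\leq\bar v\leq v^\star+2^{-t}$;
\item[(ii)] a point $\bx\in(n2^{t+2})^{-1}\mathbb{Z}^n$ with $\dist(\bx,S)\leq2^{-t}$ and $\bu^\top\bx\geq\max_{\bx'\in S}\bu^\top\bx'-2^{-t}$.
\end{itemize}
\end{prop}
\begin{proof}
(i) Let $t'$ be the least integer with $2\Lambda2^{-t'}\leq2^{-t}$, and apply (R3) to (\ref{eq:shor}) with $\delta=\eps_{t'}$. The output $(\bx,\bX)$ corresponds to a real point $(\bx,\bY)$ which, by Proposition \ref{prop:round}, is within $2^{-t'}$ of an optimal solution of (\ref{eq:lift}). Hence $|\ell_0(\bx,\bX)-v^\star|\leq\Lambda2^{-t'}$, and we take $\bar v=\ell_0(\bx,\bX)+\Lambda2^{-t'}$.

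(ii) Let $\eps=\eps_{t+2}\leq2^{-t-2}$. By (i), compute $v'\in[v^\star,v^\star+\eps/2]$. Apply (R3) with $\delta=\eps/2$ to the minimization of $-\bu^\top\bx$ subject to the constraints of (\ref{eq:shor}) and to $\ell_0\leq v'$. All optimal solutions of (\ref{eq:shor}) are feasible here, so the output satisfies $\bu^\top\bx\geq\max_{\bx'\in S}\bu^\top\bx'-2^{-t-2}$. By Proposition \ref{prop:round}, $\dist(\bx,S)\leq2^{-t-2}$. Rounding to the required grid moves $\bx$ by at most $2^{-t-2}$.
\end{proof}

\section{Necessary and sufficient conditions for exactness of the Shor relaxation}
\label{sec:main}
The relaxation is exact precisely when $S$ contains a feasible point of (\ref{eq:qp}) of value $v^\star$. On the set of points $\bx$ for which $\bP\bx$ lies in the affine hull of $\bP S$, all $m$ constraints depend on only $r+d$ functions. This affine hull need not be rational. The next result shows that a rational approximation can take its place without changing the answer.

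\begin{thm}
\label{thm:cond}
Let $t\geq1$ be an integer and $\eta=\eps_t/(2\Lambda)$. Let $\bar v\in[v^\star,v^\star+\eps_t/2]$, and let $E$ be an affine subspace of the range of $\bP$ such that
\begin{equation}
\label{eq:close}
\dist(\bP\bx,E)\leq\eta\qquad\mbox{for all }\bx\in S.
\end{equation}
Then the Shor relaxation is exact if and only if the following system has a solution:
\begin{equation}
\label{eq:test}
\bP\bx\in E,\qquad q_0(\bx)-\bar v-\frac{\eps_t}{2}\leq0,\qquad q_i(\bx)-\frac{\eps_t}{2}\leq0\quad(i\in M).
\end{equation}
Every solution of (\ref{eq:test}) is within distance $2^{-t}$ of a global minimizer of (\ref{eq:qp}).
\end{thm}
\begin{proof}
If $\bx$ solves (\ref{eq:test}), Proposition \ref{prop:round} gives a feasible point of (\ref{eq:qp}) within distance $2^{-t}$ of $\bx$ and of value at most $v^\star$. This point is a global minimizer, and $c^\star=v^\star$.

Conversely, let $c^\star=v^\star$ and let $\bx^\star$ be a global minimizer, so that $\bx^\star\in S$. Let $\bp$ be the point of $E$ nearest to $\bP\bx^\star$, and put $\bx=\bx^\star+\bp-\bP\bx^\star$. Then $\bP\bx=\bp\in E$ and $\|\bx-\bx^\star\|\leq\eta\leq1$. Each $q_i$ changes by at most $\Lambda\eta=\eps_t/2$, so $\bx$ solves (\ref{eq:test}).
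\end{proof}

A suitable subspace can be built from approximate solutions of the relaxation.
\begin{prop}
\label{prop:hull}
Without knowing $d$, one can compute in time $t^{O(1)}L^{O(r)}$ a rational affine subspace $E$ of the range of $\bP$ which satisfies (\ref{eq:close}) and $\dim E\leq d$.
\end{prop}
\begin{proof}
Let $t'$ be the least integer such that
\begin{equation}
\label{eq:zeta}
\zeta:=2^{-t'}<\left(\frac{\eta}{8n^2R}\right)^n.
\end{equation}
Then $t'=tL^{O(r)}$. Denote by $\bx(\bu)$ the output of Proposition \ref{prop:oracle}(ii) with precision $t'$, and start with $\bp_0=\bP\bx(\bzero)$. Given $\bp_0,\ldots,\bp_j$, let $E_j$ be their affine hull and let $\bU_j$ be the orthogonal projector onto $(E_j-\bp_0)^\perp$. Compute the $2n$ points $\bP\bx(\bu)$ for $\bu=\pm\bP\bU_j\be_k$, $k\in N$. If one of them has distance at least $\eta/(2n)$ from $E_j$, call it $\bp_{j+1}$ and continue. Otherwise return $E=E_j$.

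At termination, for all $\bx\in S$, all $k\in N$ and both signs, we have
\[
\pm\be_k^\top\bU_j(\bP\bx-\bp_0)\leq\frac{\eta}{2n}+\zeta\leq\frac\eta n,
\]
which implies (\ref{eq:close}).

Suppose that $\bp_{d+1}$ is generated. The points are affinely independent, so $d+1\leq n$. Let $\bW$ have the columns $\bp_j-\bp_0$, $j=1,\ldots,d+1$. The product of its singular values equals $\prod_{j=0}^d\dist(\bp_{j+1},E_j)\geq(\eta/(2n))^{d+1}$. On the other hand, every $\bp_j$ is within $\zeta$ of the $d$-dimensional set $\bP S$. So $\bW$ is within $2n\zeta$, in the spectral norm, of a matrix of rank at most $d$, and its smallest singular value is at most $2n\zeta$. The others are at most $4nR$. Hence $(\eta/(2n))^{d+1}\leq\zeta(4nR)^{d+1}$, which contradicts (\ref{eq:zeta}).

Thus the procedure stops with $j\leq d$. All points $\bx(\bu)$ lie on one grid and have norm at most $R+1$, so all directions $\bu$ have encoding length $tL^{O(r)}$. The time bound follows.
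\end{proof}

We can now prove the main result.
\begin{thm}
\label{thm:main}
There is a deterministic algorithm which, for any rational QCQP satisfying Assumption \ref{ass:1}, decides whether the Shor relaxation is exact with $L^{O(r+d)}$ bit operations. If it is exact, then for any integer $t\geq1$ a rational point within distance $2^{-t}$ of a global minimizer can be computed with $t^{O(1)}L^{O(r+d)}$ bit operations.
\end{thm}
\begin{proof}
Compute $\bar v$ and $E$ by Propositions \ref{prop:oracle} and \ref{prop:hull}; for the decision problem take $t=1$. It remains to solve (\ref{eq:test}). Parametrize the rational affine space $\{\bx:\bP\bx\in E\}$ by at most $n$ variables, and let $\pi_0,\ldots,\pi_m$ be the left-hand sides of the inequalities in (\ref{eq:test}), expressed in these variables. Since $\ba_i^\top\bx=\ba_i^\top\bP\bx$, each $\pi_i$ is a linear combination of $q_0$, of $r$ fixed quadratic forms in $\bx$, and of an affine function of $\bP\bx\in E$. Hence $\pi_0,\ldots,\pi_m$ span a space of dimension at most
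\[
k=r+\dim E+2\leq r+d+2.
\]
For each subset of at most $k$ of these polynomials, compute by (R2) sample points of their common zero set (for the empty subset, take any point). Test all the inequalities at each sample point. There are at most $(m+2)^k$ subsets, so this takes time $t^{O(1)}L^{O(r+d)}$.

We claim that a solution is found whenever one exists. Among all solutions choose one whose active set $I=\{i:\pi_i=0\}$ is maximal under inclusion. Let $Z$ be the connected component of $\{\pi_i=0,\ i\in I\}$ which contains it. The solutions lying in $Z$ form a closed subset of $Z$. They also form an open subset, since by maximality each of them satisfies the remaining inequalities strictly. So every point of $Z$ is a solution. The equations indexed by $I$ are equivalent to at most $k$ of them, and hence some sample point lies in $Z$. This proves the claim.

Both statements now follow from Theorem \ref{thm:cond}. For the second one, use $t+1$ in place of $t$ and approximate the sample point within $2^{-t-1}$.
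\end{proof}

The KKT conditions allow us to bound $d$ in terms of the Hessians alone.
\begin{prop}
\label{prop:kkt}
If the linear space $\cA$ contains all the matrices $\bA_i$, then $d\leq\kappa(\bD,\cA)$. If, moreover, $\bD$ and all matrices in $\cA$ are diagonal, then $r\leq\kappa(\bD,\cA)$, and exactness can be decided in time $L^{O(\kappa(\bD,\cA))}$.
\end{prop}
\begin{proof}
By Slater's condition there is $\bmu\geq\bzero$ such that every optimal solution of (\ref{eq:shor}) minimizes $\bQ(\bmu)\bullet\bX+2\bc(\bmu)^\top\bx$ subject only to $\bX\succeq\bx\bx^\top$. This forces $\bQ(\bmu)\succeq\bO$ and $\bQ(\bmu)\bx+\bc(\bmu)=\bzero$ for all $\bx\in S$. Thus $d\leq\dim S\leq\dim\ker\bQ(\bmu)\leq\kappa(\bD,\cA)$.

In the diagonal case, $\{\bQ\in\bD+\cA:\bQ\succeq\bO\}$ is a nonempty polyhedron which contains no line. At any of its vertices at least $\dim\cA\geq r$ diagonal entries vanish. The time bound follows from Theorem \ref{thm:main}.
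\end{proof}

We now specialize these results, beginning with the extensions of the cases treated in \cite{Locatelli}.

\subsection{The case $|M|$ fixed}
Since $r\leq m$ and $d\leq\operatorname{rank}\bP\leq m$, exactness is decidable in time $L^{O(m)}$. This requires neither diagonal matrices nor a perturbation of the data. For this case alone, polynomiality would also follow by applying to (\ref{eq:qp}) and (\ref{eq:lift}) the optimization result announced in \cite[Theorem 1.5]{GP05}. That route gives no polynomial bound in the remaining cases, where $m$ is arbitrary.

\subsection{The case $|H|$ fixed, $|M|$ arbitrary}
Let $\bD$ be diagonal, and let $\cA$ consist of the diagonal matrices which are constant on each class $N_h$. A positive semidefinite matrix in $\bD+\cA$ can vanish, within $N_h$, only at the smallest entries of $\bD$, and it can do so in all classes at once. Hence
\[
\kappa(\bD,\cA)=\sum_{h\in H}\Big|\arg\min_{j\in N_h}D_{jj}\Big|.
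\]
Under the uniqueness hypothesis of \cite{Locatelli} this number is $|H|$, so exactness is decidable in time $L^{O(|H|)}$. A bounded number of ties preserves polynomiality. With arbitrary ties the problem is NP-hard already for $|H|=1$ (see Section \ref{sec:lower}).

\begin{rem}
Unless P$\,=\,$NP, these tests cannot be obtained by computing $c^\star$ and comparing it with $v^\star$. Minimizing a quadratic function with one negative eigenvalue over a polytope is NP-hard \cite{Pardalos91}. After a rational change of variables and the addition of a redundant ball constraint, this is a diagonal QCQP with $|H|=\kappa=1$.
\end{rem}

\subsection{The case $|H|=1$}
When $\bD$ is diagonal and $\bA_i=\xi_i\bI$ for all $i\in M$, there is an elementary criterion. Let $D_{\min}=\min_jD_{jj}$, and consider the convex quadratic program
\begin{equation}
\label{eq:cqp}
\begin{array}{lll}
\min & D_{\min}w+\bx^\top(\bD-D_{\min}\bI)\bx+2\bc^\top\bx & \\[4pt]
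& \xi_iw+2\ba_i^\top\bx\leq b_i & i\in M.
\end{array}
\end{equation}
Adding $\|\bx\|^2=w$ gives (\ref{eq:qp}). Adding $\|\bx\|^2\leq w$ gives the relaxation of \cite[Section 4]{Locatelli}, which has a bounded feasible set and optimal value $v^\star$. Indeed, one passes from (\ref{eq:shor}) to it by setting $w=\tr\bX$, which does not increase the value. One passes back by setting $\bX=\bx\bx^\top+(w-\|\bx\|^2)\be_j\be_j^\top$, where $D_{jj}=D_{\min}$.

\begin{prop}
\label{prop:h1}
For $|H|=1$ the Shor relaxation fails to be exact if and only if the optimal set $\Omega$ of (\ref{eq:cqp}) is a nonempty polytope all of whose vertices satisfy $\|\bx\|^2<w$.
\end{prop}
\begin{proof}
If $\Omega$ is such a polytope, then by convexity $\|\bx\|^2<w$ on all of $\Omega$. So (\ref{eq:cqp}) has value $v^\star$, and no point with $\|\bx\|^2=w$ attains it. Hence $c^\star>v^\star$.

Conversely, let $c^\star>v^\star$. An optimal solution of the relaxation then satisfies $\|\bx\|^2<w$, so it is a local, and thus a global, minimizer of (\ref{eq:cqp}). The polyhedron $\Omega$ contains this point and does not meet $\{\|\bx\|^2=w\}$. Being connected, it lies in $\{\|\bx\|^2<w\}$. It is therefore contained in the feasible set of the relaxation, and so it is bounded.
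\end{proof}

If $D_{\min}$ is attained by one index only, all other coordinates of $\bx$ are constant on $\Omega$. The test then consists of one convex quadratic program and the inspection of a planar polyhedron, with no enumeration of subsets of $M$.

\begin{exam}
Consider $\min\{-x^2-2\theta x:\ x^2\leq1,\ -2x\leq0,\ 2x\leq4\}$. For every $\theta$, system (\ref{eq:by}) has solutions, with $\mu_1=1$ and $\mu_3-\mu_2=\theta$. The test of \cite[Section 4]{Locatelli} based on pairs of active constraints is also inconclusive for every $\theta$, since the first two constraints give $(x,w)=(0,1)$, where $x^2<w$. Problem (\ref{eq:cqp}) is $\min\{-w-2\theta x:\ w\leq1,\ 0\leq x\leq2\}$. We have $\Omega=\{(0,1)\}$ for $\theta<0$, and $(2,1)\in\Omega$ for $\theta\geq0$. Hence the relaxation is exact if and only if $\theta\geq0$.
\end{exam}

\subsection{The non-diagonal case, $|M|$ arbitrary}
Let $\cA=\spn\{\bA_i:i\in M\}$. Its dimension $r$ is fixed, for instance, when there are a fixed number of general quadratic constraints and any number of ball, reverse ball and linear constraints. The test is then polynomial except on a lower-dimensional set of objectives.
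\begin{prop}
For given constraints, the algorithm of Theorem \ref{thm:main} decides exactness in time $L^{O(r)}$:
\begin{itemize}
\item[(i)] for every $\bD$, and all $\bc$ outside a proper algebraic subset of $\R^n$ (depending on $\bD$);
\item[(ii)] for every $\bc$, and all $\bD$ outside a proper algebraic set of symmetric matrices which depends only on $\cA$.
\end{itemize}
\end{prop}
\begin{proof}
(i) As a function of $\bc$, $v^\star$ is finite, concave and semialgebraic. Its points of nondifferentiability form a semialgebraic null set, which lies in a proper algebraic set. Since $2\bx$ is a supergradient for each $\bx\in S$, at all other points $S$ is a singleton and $d=0$.

(ii) The symmetric matrices of corank at least $k$ form an algebraic set of codimension $k(k+1)/2$. If $k(k+1)/2>r$, the sum of this set and $\cA$ is semialgebraic and has positive codimension. For $\bD$ outside these sums we have $\kappa(\kappa+1)/2\leq r$, and Proposition \ref{prop:kkt} gives $d\leq r$.
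\end{proof}

\section{Lower bounds for diagonal problems}
\label{sec:lower}
A \emph{diagonal pattern} is a pair $(\bD,\cA)$, where $\bD$ is a rational diagonal matrix, and $\cA$ is spanned by rational diagonal matrices and contains a positive definite one. Its \emph{instances} are the rational problems (\ref{eq:qp}) which satisfy Assumption \ref{ass:1}, have objective matrix $\bD$, and have all $\bA_i\in\cA$. We show that a large value of $\kappa$ causes hardness in every pattern. The encoding of cliques by a product of polygons is adapted from the work of Knauer, K\"onig and Werner on norm maximization \cite{Knauer}. The additional step is to embed it in an arbitrary pattern.

\begin{prop}
\label{prop:clique}
Let $(\bD,\cA)$ be a diagonal pattern, and let $k\geq2$ satisfy $2k+1\leq\kappa(\bD,\cA)$. From a graph with $\nu\geq3$ vertices one can construct an instance of the pattern whose Shor relaxation is exact if and only if the graph has a clique of size $k$. The construction takes time $O(\nu^{C_2})$, where $C_2$ is absolute and the constant factor depends on the pattern.
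\end{prop}
\begin{proof}
Fix a rational $\bG\in\cA$ with $\bG\succ\bO$, and a rational $\bB\in\cA$ such that $\bQ=\bD+\bB\succeq\bO$ has at least $2k+1$ zero diagonal entries. A rational choice is possible, because prescribing the zero entries defines a nonempty rational polyhedron. Write $\bx=(\by,s,\bz)$, where $\by=(\by_1,\ldots,\by_k)$, $\by_h\in\R^2$, $s\in\R$, and $\bQ$ vanishes on the coordinates of $\by$ and $s$. The vector $\bz$ may be empty. Let $\bG_h=\operatorname{diag}(g_h,g_h')$ be the block of $\bG$ for $\by_h$, let $g_0$ be its entry for $s$, and put
\[
\gamma=\sum_{h=1}^kg_h,\qquad\psi(\by)=\sum_{h=1}^k\by_h^\top\bG_h\by_h.
\]

\emph{The polytope.} The points
\[
\bp_{h,t}=\frac{(g_h-g_h't^2,\ 2g_ht)}{g_h+g_h't^2},\qquad t=1,\ldots,\nu,
\]
are distinct and lie on the ellipse $\bp^\top\bG_h\bp=g_h$. The linear function $\phi_{h,t}(\bp)=\bp_{h,t}^\top\bG_h\bp/g_h$ equals $1$ at $\bp_{h,t}$ and is smaller at the other points. Let $\theta\in[0,1)$ be the maximum of $0$ and of all $\phi_{h,t}(\bp_{h,t'})$ with $t\neq t'$. Define $\Pi\subset\R^{2k}$ by
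\[
\by_h\in\operatorname{conv}\{\bzero,\bp_{h,1},\ldots,\bp_{h,\nu}\}\quad(h=1,\ldots,k),\qquad
\phi_{h,t}(\by_h)+\phi_{h',t'}(\by_{h'})\leq1+\theta,
\]
where the last inequality is imposed for all $h<h'$ and all equal or nonadjacent vertices $t,t'$. The polygons are two-dimensional and the last inequalities are strict at $\bzero$, so $\Pi$ contains $\bzero$ and has interior points.

By strict convexity, $\psi\leq\gamma$ on the product of the polygons, with equality precisely at the points $(\bp_{1,t_1},\ldots,\bp_{k,t_k})$. Such a point belongs to $\Pi$ if and only if $t_1,\ldots,t_k$ form a clique of size $k$. The maximum of $\psi$ over $\Pi$ is attained at a vertex, and vertices have polynomial bit size. Hence we can compute a rational $\delta$ with $0<\delta\leq\min\{1,\gamma\}$ such that $\max_\Pi\psi\leq\gamma-2\delta$ whenever there is no such clique.

\emph{The instance.} Choose positive rationals $\beta$, $\rho$ and $T$ of polynomial size with
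\[
|B_{jj}|\leq\beta G_{jj}\quad(j\in N),\qquad\rho^2\tr\bG<\delta,\qquad2T\rho>\beta(\gamma+1),
\]
and consider
\begin{equation}
\label{eq:hard}
\begin{array}{ll}
\min & \bx^\top\bD\bx+2Ts\\[4pt]
& \bx^\top\bB\bx-2Ts\leq0\\[4pt]
& \gamma-\delta\leq\bx^\top\bG\bx\leq\gamma+1\\[4pt]
& \by\in\Pi,\qquad -\rho\leq z_j\leq\rho\quad\mbox{for all }j.
\end{array}
\end{equation}
All constraint matrices lie in $\cA$, and one of them is $\bG\succ\bO$. At $\by=\bzero$, $s=\sqrt{\gamma/g_0}>\rho$, $\bz=\bzero$, the three quadratic constraints hold strictly. Moving $\by$ slightly into the interior of $\Pi$ gives a strictly feasible point, and so Assumption \ref{ass:1} holds.

The objective of the relaxation is
\begin{equation}
\label{eq:split}
\bD\bullet\bX+2Ts=\bQ\bullet\bX-(\bB\bullet\bX-2Ts),
\end{equation}
so $v^\star\geq0$. Moreover,
\begin{equation}
\label{eq:ivt}
\bX\succeq\bO,\quad\bG\bullet\bX\leq\gamma+1\quad\Longrightarrow\quad|\bB\bullet\bX|<2T\rho.
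\end{equation}
For $|s|\leq\rho$ take $\bx=(\bzero,s,\bzero)$ and $\bX=\bx\bx^\top+(\gamma/g_1)\be_1\be_1^\top$, where $\be_1$ corresponds to the first coordinate of $\by_1$. Then $\bQ\bullet\bX=0$ and $\bG\bullet\bX\in[\gamma,\gamma+1]$. By (\ref{eq:ivt}), $\bB\bullet\bX-2Ts$ changes sign on $[-\rho,\rho]$, so it vanishes for some $s$. Hence $v^\star=0$.

If there is a clique, take $\by\in\Pi$ with $\psi(\by)=\gamma$, and apply the same argument to $\bx=(\by,s,\bzero)$ and $\bX=\bx\bx^\top$. This gives a feasible point of (\ref{eq:hard}) of value $0$. Conversely, let $\bx$ be feasible with value $0$. By (\ref{eq:split}) the first constraint is active, so $|s|<\rho$ by (\ref{eq:ivt}). Then $\psi(\by)\geq\gamma-\delta-\rho^2\tr\bG>\gamma-2\delta$, and there is a clique.
\end{proof}

For $\bD=-\bI$, $\bB=\bG=\bI$ and $n=2k+1$, the construction is polynomial in $k$ as well. So deciding exactness is NP-hard for $|H|=1$ if ties are unrestricted.

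We now assume the Exponential Time Hypothesis (ETH), which states that 3-SAT has no algorithm subexponential in the number of variables. By \cite{IPZ} and the standard linear-size reductions, it implies the following for some $\sigma>0$: neither 3-colourability of graphs with $p$ vertices, nor Subset Sum with $p$ positive integers of $O(p)$ bits, can be decided in time $O(2^{\sigma p})$.

\begin{thm}
\label{thm:dich}
Under ETH there are absolute constants $c_0>0$ and $\kappa_0$ with the following property. For every diagonal pattern with $\kappa=\kappa(\bD,\cA)\geq\kappa_0$, exactness of its instances can be decided in time $L^{O(\kappa)}$ but not in time $O(L^{c_0\kappa})$. Consequently, exactness is decidable in polynomial time on the instances of a family of diagonal patterns if and only if $\kappa$ is bounded on the family.
\end{thm}
\begin{proof}
The upper bound, attained by one algorithm for all patterns, is Proposition \ref{prop:kkt}. For the lower bound let $\kappa\geq5$ and $k=\lfloor(\kappa-1)/2\rfloor\geq\kappa/4$. Given a graph with $p$ vertices, split its vertices into $k$ groups of size at most $\lceil p/k\rceil$. Form a new graph whose vertices are the proper 3-colourings of the single groups, and join colourings of different groups when they are compatible. The new graph has $O(3^{p/k})$ vertices, and it has a clique of size $k$ if and only if the given graph is 3-colourable. By Proposition \ref{prop:clique}, an exactness test running in time $O(L^{c_0\kappa})$ would decide 3-colourability in time
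\[
O\left(p^{O(1)}\,3^{(C_2+2)p/k}+3^{4C_2c_0p}\right).
\]
This is $O(2^{\sigma p})$ if $\kappa_0$ is large and $c_0$ is small, a contradiction. The last statement follows from the two bounds.
\end{proof}

The exponent in the bound $L^{O(m)}$ is also of the right order. Thus the loss of efficiency for growing $|M|$ observed in \cite{Locatelli} cannot be avoided by any complete test. We reduce from the problem of selecting one number from each of $k$ lists so as to obtain a given sum, for which lower bounds of this type are known (see \cite{Patrascu10}).

\begin{prop}
Under ETH there is $c_1>0$ such that, for each sufficiently large $m$, exactness for diagonal QCQPs with at most $m$ constraints cannot be decided in time $O(L^{c_1m})$.
\end{prop}
\begin{proof}
Let $k=\lfloor(m-2)/3\rfloor$. Take a Subset Sum instance with $p$ items and a target $T>0$ not exceeding their total. Split the items into $k$ groups of size at most $\lceil p/k\rceil$, and list the subset sums of group $h$ as $\alpha_{h1},\ldots,\alpha_{h\nu}$, where $\nu=2^{\lceil p/k\rceil}$ and repetitions are allowed. In the variables $x_{ht}$ and $s_h$ consider the $3k+1$ functions
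\[
\sum_tx_{ht}^2-1,\quad\sum_ttx_{ht}^2-s_h,\quad\sum_tt^2x_{ht}^2-s_h^2\quad(h=1,\ldots,k),\qquad\sum_{h,t}\alpha_{ht}x_{ht}^2-T.
\]
Require each of them to be nonpositive, add the constraint $\sum_{h,t}x_{ht}^2+\sum_hs_h^2\leq k(1+\nu^2)$, and minimize the negative of the sum of the $3k+1$ functions. The constant term of this objective does not affect exactness. The point $x_{ht}=0$, $s_h=1$ is strictly feasible, so Assumption \ref{ass:1} holds.

The relaxation has nonnegative value. Choose probability vectors $(\pi_{ht})_t$ with $\sum_{h,t}\alpha_{ht}\pi_{ht}=T$. Set $x_{ht}=0$ and $s_h=\sum_tt\pi_{ht}$, and represent $x_{ht}^2$ by $\pi_{ht}$ and $s_h^2$ by $\sum_tt^2\pi_{ht}\geq s_h^2$. This amounts to adding a nonnegative diagonal matrix to the rank-one matrix of the point, and it gives a feasible solution of value $0$.

Hence the relaxation is exact if and only if the $3k+1$ functions have a common zero in the ball. The first three equations for $h$ say that $(x_{ht}^2)_t$ is a probability vector with mean $s_h$ and variance zero. So they select one entry of list $h$, and they imply the ball constraint. The last equation says that the selected entries add up to $T$. Thus exactness is equivalent to solvability of the Subset Sum instance. The QCQP is built in time $p^{O(1)}2^{O(p/k)}$, and the claim follows as in Theorem \ref{thm:dich}.
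\end{proof}

\section{Conclusion}
We have shown that exactness of the Shor relaxation is equivalent to the solvability of a rational system which involves only $O(r+d)$ independent quadratic functions, and hence that it can be decided in time $L^{O(r+d)}$. The conditions of \cite{Locatelli} for $|M|\leq3$ and $|H|=1$ are thereby extended to complete tests for any fixed $|M|$, for any fixed $|H|$ with boundedly many ties, and for non-diagonal problems with fixed $r+d$. For diagonal patterns, under ETH, the parameter $\kappa$ determines the optimal exponent up to a constant factor.

The general algorithm is of theoretical interest. It uses very high precision, and we have not estimated the constants in its exponent. It would be useful to have tests as simple as Proposition \ref{prop:h1} for small $|H|>1$. We also leave open whether a classification like Theorem \ref{thm:dich} holds for non-diagonal patterns. There $r$ need not be bounded by $\kappa$, and the matrices of maximal corank in (\ref{eq:kappa}) may be irrational.

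\end{document}
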